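# THE PRICE OF ADAPTIVITY IN ONLINE KERNEL CALIBRATION: SUBLOGARITHMIC RATES AND A GENERIC CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax rates known for online kernel calibration are $\Theta(1)$, $\Theta(\log T)$ and $\Theta(\sqrt T)$. In every solved case, an oblivious adversary already forces the rate. We ask whether Nature can ever gain by watching past forecasts, and we show that it can.

For every kernel with a strictly positive test and linearly independent endpoint features, an adaptive adversary forces error $\Omega(\sqrt{\log T})$. This bound is tight for kernels whose oblivious error is *bounded*. Among finite-rank kernels with a positive test, we characterize bounded oblivious error and show that it implies adaptive error $O(\log T)$, which is also tight.

We then classify an open dense set of $C^1$ feature maps in every finite dimension $n\ge2$. Exactly three adaptive rates occur there: $1$, $\sqrt{\log T}$ and $\sqrt T$. Finally, we settle a raised-cosine kernel whose rate was left open. It is $\Theta(\log\log T)$ against oblivious adversaries and $\Theta(\sqrt{\log T})$ against adaptive ones.

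## 1 INTRODUCTION

A calibrated forecaster has small bias under every weighting of its predictions from a chosen class of tests. In round $t$, the learner issues $p_t\in[0,1]$ and then observes $y_t\in\{0,1\}$. Kernel calibration (Vovk, 2007) takes its tests from the unit ball of the reproducing kernel Hilbert space of a kernel $K(p,q)=\langle\phi(p),\phi(q)\rangle$. The error after $T$ rounds is then the norm of
$$S_T=\sum_{t=1}^T(y_t-p_t)\phi(p_t).$$
Defensive forecasting keeps this norm at $O(\sqrt T)$. Anonymous (2026), cited below as SR, proves that this is optimal for many kernels. SR also finds kernels whose features cancel well enough to allow rate $\Theta(\log T)$ or $\Theta(1)$, and leaves the classification of rates open.

**Does it help to watch the learner?** Every calibration lower bound in SR uses an oblivious adversary. Remark B.1 of SR separates the oblivious and adaptive games only for a two-round loss unrelated to calibration. For smooth calibration, the two games have the same rate (SR; Ji & Gu, 2026). For classical $\ell_1$ calibration they have the same exponent, and it is open whether their ratio is bounded (Zou, 2026). We know of no published binary calibration measure whose two minimax expected errors have different orders. We ask whether a kernel can separate them.

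**Why adaptivity can matter.** Fast rates usually require random forecasts, and a randomizing learner is occasionally unlucky for a long stretch. It can repair the damage as long as both outcomes keep appearing. If the kernel has a positive test, however, Nature can make the damage permanent by switching to a constant outcome. Only an adaptive adversary knows when to switch.

**Contribution I: Tight separations.** We prove a general $\Omega(\sqrt{\log T})$ adaptive lower bound (Section 2) and a criterion for bounded oblivious error (Section 3). Together with Section 4.2, they give the following rates.

| Kernel | Oblivious | Adaptive |
|---|---|---|
| A rank-two polynomial kernel | $\Theta(1)$ | $\Theta(\sqrt{\log T})$ |
| A rank-three polynomial kernel | $\Theta(1)$ | $\Theta(\log T)$ |
| $\frac12(1+\cos(3\pi(p-q)))$ | $\Theta(\log\log T)$ | $\Theta(\sqrt{\log T})$ |

For the last kernel, it was known only that both values diverge and are $O(\log T)$ (SR, Appendix H.2).

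**Contribution II: The rates of generic kernels.** We answer SR's classification question on an open dense set of finite-rank feature maps (Section 4.1). The first separation in the table holds on a nonempty open set in every dimension $n\ge2$. The rate $\log T$ occurs only on a nowhere dense set.

## 2 A GAP THEOREM FOR ADAPTIVE ADVERSARIES

**Preliminaries.** We use the protocol of SR. In each round the learner announces a forecast law and draws $p_t$ from it privately. Nature chooses $y_t$ knowing the law and all earlier forecasts and outcomes, but not $p_t$. Let $V_T$ be the minimax value of $\mathbb E\|S_T\|$. Let $V_T^{\rm obl}\le V_T$ be the infimum over learners of the largest expected error on a fixed outcome sequence.

Kernels are continuous, and we rescale so that $\|\phi\|\le1$. A vector $z\in\mathcal H_K$ is identified with the *test* $z(p)=\langle z,\phi(p)\rangle$, and $\langle z,S_t\rangle$ is its *score*. Constants may depend on $K$.

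A *positive test* is one that is strictly positive on $[0,1]$. One exists, for example, whenever $K\ge0$ and its diagonal is positive: take $\int_0^1K(\cdot,q)\,dq$.

We use four facts from SR.

* **(F1)** If $\phi$ never vanishes, then $V_T^{\rm obl}=\Omega(1)$. If $\phi(1)$ is a positive multiple of $\phi(0)$, then $V_T=O(1)$ (Lemma E.7).
* **(F2)** Suppose $K$ has finite rank and no nonzero test $f$ admits an $r\in[0,1]$ with $(r-p)f(p)\ge0$ for all $p$. Then $V_T=O(1)$ (Corollary 3, Lemmas E.4–E.5).
* **(F3)** Suppose $C^1$ tests $f,d$ and a point $r\in(0,1)$ satisfy $(r-p)f(p)>0$ for $p\ne r$, $f'(r)<0$ and $d(r)\ne0$. Then both values are $\Theta(\sqrt T)$ (Theorem 4(ii), Corollary B.1).
* **(F4)** Suppose a learner has expected terminal error at most $B$ on every fixed sequence. Then after any prescribed outcome prefix, each nonnegative test $f$ has $|\mathbb E\langle f,S_t\rangle|\le\|f\|B$ (Lemma F.1).

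**Theorem 1 (Adaptive gap).** *Let $K$ be a kernel of any rank with a positive test. If $\phi(0)$ and $\phi(1)$ are linearly dependent, then $V_T=\Theta(1)$. Otherwise $V_T=\Omega(\sqrt{\log T})$.*

Fix a test $g$ with $g\ge1$. Let $\tau_R$ be the first time that $\|S_t\|>R$ when the outcomes are independent fair bits.

**Lemma 1 (Locking in an error).** *If a learner has $\mathbb P(\tau_R\le T)\ge1/2$, then some adaptive adversary forces it to have expected error at least $R/(2+2\|g\|)$.*

*Proof.* Play fair bits until $\tau=\tau_R$, and put $u=S_\tau/\|S_\tau\|$. The tests $g+u$ and $g-u$ are nonnegative, and their scores differ by more than $2R$. One of the scores therefore exceeds $R$ in absolute value. From then on, play all ones if that score is positive and all zeros otherwise. Its absolute value never decreases, so $\|S_T\|\ge R/(1+\|g\|)$. □

*Proof of Theorem 1.* Since $g$ is positive, dependent endpoint features are positive multiples of each other, and (F1) applies.

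Otherwise choose a test $m$ with $m(0)=1$ and $m(1)=-1$. Choose $\delta\in(0,1/2)$ so that $m\ge1/2$ on $[0,\delta]$ and $m\le-1/2$ on $[1-\delta,1]$. For $R\ge1$, call round $t$ *unlucky* if
$$y_t=\mathbf 1\{\langle S_{t-1}+4Rm,\phi(p_t)\rangle\ge0\}.$$

Suppose round $t$ is unlucky and $\|S_{t-1}\|\le R$. Then $y_t=1$ if $p_t\le\delta$, and $y_t=0$ if $p_t\ge1-\delta$. Hence $|y_t-p_t|\ge\delta$ for every $p_t$. Expanding the square gives a nonnegative cross term, and $\|\phi\|\ge1/\|g\|$, so
$$\|S_t+4Rm\|^2-\|S_{t-1}+4Rm\|^2\ge\delta^2/\|g\|^2 .$$
On the ball $\|z\|\le R$, the function $\|z+4Rm\|^2$ varies by at most $(1+16\|m\|)R^2$. Thus, for a constant $C$, the state cannot stay in the ball through $k=\lceil CR^2\rceil$ consecutive unlucky rounds.

Under fair bits, each round is unlucky with conditional probability $1/2$. Take $R=c\sqrt{\log T}$, with $c$ small enough that $2^k\le\sqrt T$ for large $T$. Then
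$$\mathbb P(\tau_R>T)\le(1-T^{-1/2})^{\lfloor T/k\rfloor}\to0,$$
and Lemma 1 finishes the proof. □

## 3 BOUNDED ERROR AGAINST OBLIVIOUS ADVERSARIES

Against an oblivious adversary, a much weaker condition than alignment of the endpoints gives bounded error.

**Definition 1 (Balanced sets).** Let $\Gamma\subseteq[0,1]$ be closed and contain $0$ and $1$. An *inversion* of a test $f$ in $\Gamma$ is a pair $p<p'$ in $\Gamma$ with $f(p)<0<f(p')$. The test is *descending on* $\Gamma$ if $f(0)\ge0\ge f(1)$ and it has no inversion in $\Gamma$. The set $\Gamma$ is *balanced* if every test descending on $\Gamma$ vanishes on $\Gamma$.

**Theorem 2 (Bounded oblivious error).** *Let $K$ have finite rank.*

*(i) If some set is balanced, then a single learner, which need not know $T$, has expected error $O(1)$ on every fixed sequence and $O(\log T)$ against every adaptive adversary.*

*(ii) If $[0,1]$ is balanced, the same holds with $O(\sqrt{\log T})$ in place of $O(\log T)$.*

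*(iii) If $K$ has a positive test and no set is balanced, then $V_T^{\rm obl}\to\infty$.*

For finite-rank kernels with a positive test, this determines exactly when each game is bounded. The adaptive value is bounded if and only if $\{0,1\}$ is balanced. The oblivious value is bounded if and only if *some* set is balanced.

The learner for (ii) is explicit.

> **Algorithm 1** (parameters $a,R>0$). In round $t$, put $z=S_{t-1}$.
> 1. If $\|z\|\le R$, predict $y_{t-1}$, where $y_0=0$.
> 2. Otherwise, if $z(1)\ge a$, predict $1$.
> 3. Otherwise, if $z(0)\le-a$, predict $0$.
> 4. Otherwise, toss a fair coin between the smallest solution of $z(p)=-a$ and the largest solution of $z(p)=a$.

*Proof sketch; full proof in Appendix B.* In step 4, the *squared* norm has bounded increments and negative drift under either outcome. This gives Gaussian tails and hence the adaptive bound. On a fixed sequence, step 1 creates error only when the outcome changes, and each change of outcome also contracts all large states. For (iii), bounded error yields a compact invariant set of mean states. A minimal set of forecasts that sustains such a set must be balanced.

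**Illustration: A cubic family.** Put $h(p)=x^3-\beta x$ with $x=2p-1$, and fix $3/4<\beta<1$. Then
$$h(3/4)<h(0)<0<h(1)<h(1/4).$$
A nonzero function $f=a+bh$ with $f(0)\ge0\ge f(1)$ must have $b<0$, and so $f(1/4)<0<f(3/4)$. For the features $(1,h)$, both $[0,1]$ and $\Gamma_0=\{0,1/4,3/4,1\}$ are therefore balanced. The endpoint features are independent, and the constant test is positive. Theorems 1 and 2, with (F1), give the first separation.

**Corollary 1 (Theorem 1 is tight).** *For $K(p,q)=1+h(p)h(q)$, one has $V_T^{\rm obl}=\Theta(1)$ and $V_T=\Theta(\sqrt{\log T})$.*

A third feature can penalize forecasts away from $\Gamma_0$. This produces the largest separation that Theorem 2 allows; the proof is in Appendix B.4.

**Proposition 1 (Theorem 2(i) is tight).** *Let $k(p)=(1/2-p)\prod_{s\in\Gamma_0}(p-s)^2$. For $K(p,q)=1+h(p)h(q)+k(p)k(q)$, one has $V_T^{\rm obl}=\Theta(1)$ and $V_T=\Theta(\log T)$.*

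## 4 TIGHT RATES FOR GENERIC AND EXCEPTIONAL KERNELS

### 4.1 Three stable regimes

**Theorem 3 (Generic classification).** *Let $n\ge2$. The space of feature maps $C^1([0,1];\mathbb R^n)$ contains nonempty open sets $U_1,U_2,U_3$ with dense union, on which $(V_T^{\rm obl},V_T)$ has the respective orders*
$$(1,\,1),\qquad(1,\,\sqrt{\log T}),\qquad(\sqrt T,\,\sqrt T).$$

*Proof sketch; full proof in Appendix C.* A descending test can be perturbed to satisfy (F3). If there is no such test, then $[0,1]$ is balanced. The adaptive rate then generically depends only on whether there is a positive test.

### 4.2 An exponential separation for the raised cosine

The kernel left unresolved in SR is not generic. It is the case $\omega=3\pi$ of the following family.

**Theorem 4 (Raised cosine).** *Let $K(p,q)=\frac12(1+\cos(\omega(p-q)))$, where $\omega>2\pi$ is not a multiple of $2\pi$. Then*
$$V_T^{\rm obl}=\Theta(\log\log T),\qquad V_T=\Theta(\sqrt{\log T}).$$

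The other frequencies are covered by SR. Both values are $\Theta(\sqrt T)$ for $0<\omega<2\pi$ and $\Theta(1)$ at multiples of $2\pi$.

The adaptive lower bound in Theorem 4 follows from Theorem 1. The oblivious lower bound follows from the next proposition with $f(p)=1-\cos(\omega(1-p))$. This proposition makes SR's Proposition H.1 quantitative for Hölder tests.

**Proposition 2 (Doubly logarithmic lower bound).** *Suppose $K$ has a positive test, and also a test $f$ with $f(0)>0$ and $0\le f(p)\le C(1-p)^\gamma$ for some $C,\gamma>0$. Then $V_T^{\rm obl}=\Omega(\log\log T)$.*

Appendix D proves this proposition and both upper bounds. The idea behind the double logarithm is as follows. When zeros have probability $\epsilon$, the learner can repair errors at a speed that is a fixed power of $\epsilon$. One extra unit of tolerated error then raises the remaining risk to a power greater than one. After $O(\log\log T)$ units, the risk is below $1/T$.

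**Open questions.** We have not classified all nongeneric kernels. We do not know whether $V_T/V_T^{\rm obl}$ can grow faster than $\log T$, or whether Theorem 2 has an infinite-rank analogue.

## A ADDITIONAL RELATED WORK

### A.1 Adaptivity in calibration

Qiao & Valiant (2021) ask about the role of adaptivity in $\ell_1$ calibration. Zou (2026) bounds the ratio of the two values by $O(\log^8T)$ and proves a strict adaptive advantage for $3\le T\le8$. Our results do not decide whether that ratio is bounded.

Switching to constant outcomes, as in Lemma 1, is the early-stopping idea of Qiao & Valiant (2021). Qiao & Zheng (2024), Ji & Gu (2026) and SR also use it.

### A.2 Discrepancy and drift

Kulkarni et al. (2024) prove a tight $\sqrt{\log T}$ bound on the largest prefix sum in online vector balancing. Theorem 1 follows the idea of their lower bound: over short windows, random guessing imitates a better-informed adversary. The adversary imitated here is the forecast-aware one of Vovk (2007), shifted by $4Rm$ so that endpoint forecasts offer no escape.

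Exponential drift bounds go back to Hajek (1982), and hedging between two forecasts appears in Foster (1999). The feedback in Lemma D.1 is in the spirit of Alweiss et al. (2021).

### A.3 Fast rates

Perchet & Mannor (2013) give geometric conditions for bounded cumulative error in approachability. Appendix B.3 develops the invariant-set argument of SR's Proposition H.1. Appendix D.1 uses the potential of SR's Lemma F.2 with a doubly exponential weight. Doubly exponentially small probabilities play a similar role in concurrent reachability games (Hansen et al., 2009).

## B BALANCED SETS

We repeatedly use
$$e^x\le1+x+x^2\qquad(|x|\le1).\tag{B.1}$$
All learners constructed below use finitely supported laws. Only countably many states are therefore reachable, and the strategies are measurable.

### B.1 One potential for both games

**Lemma B.1 (Drift with endpoint forecasts).** *Let $L$ be a subspace containing $\phi(0)$ and $\phi(1)$, and let $\Psi:L\to[1,\infty)$ be bounded on bounded sets. Fix $R>0$ and $c\in(0,1)$. Suppose each $z\in L$ with $\|z\|>R$ has a law $\nu_z$ on forecasts with features in $L$ such that, for each $y\in\{0,1\}$,*
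$$\nu_z=\delta_y\qquad\text{or}\qquad\mathbb E_{P\sim\nu_z}\Psi\big(z+(y-P)\phi(P)\big)\le(1-c)\Psi(z).$$
*Let the learner use $\nu_{S_{t-1}}$ when $\|S_{t-1}\|>R$, and otherwise predict $y_{t-1}$, with $y_0=0$. Then $\mathbb E\Psi(S_T)$ is $O(T)$ against adaptive adversaries and $O(1)$ uniformly over fixed sequences.*

*Proof.* Let $M=\sup_{\|z\|\le R+2}\Psi(z)$. From any state and under either outcome, one round raises the expectation of $\Psi$ by at most $M$. This gives the adaptive bound.

Now fix the outcomes and put $a_t=\mathbb E\Psi(S_t)$, so that $a_0,a_1\le M$. Let $t\ge2$. If $y_t=y_{t-1}$, states inside the ball do not move in round $t$, so $a_t\le a_{t-1}$. If $y_t\ne y_{t-1}$, condition on $S_{t-2}=z$.

* If $\|z\|\le R$, then $\Psi(S_t)\le M$.
* If $\|z\|>R$ and $\nu_z=\delta_{y_{t-1}}$, then $S_{t-1}=z$, and round $t$ contracts $\Psi$ by the factor $1-c$.
* Otherwise round $t-1$ contracts $\Psi$, and round $t$ adds at most $M$.

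Hence $a_t\le(1-c)a_{t-2}+M$ in this case. Induction gives $a_t\le M/c$ for all $t$. □

### B.2 Proof of Theorem 2(i) and (ii)

Let $\Gamma$ be balanced and let $L=\operatorname{span}\phi(\Gamma)$. A unit vector $u\in L$ does not vanish on $\Gamma$, so it is not descending on $\Gamma$. This failure is witnessed by strict inequalities, which persist near $u$. By compactness of the sphere, there is $\delta\in(0,1]$ such that every unit $u\in L$ satisfies at least one of the following:

* (a) $u(1)\ge\delta$;
* (b) $u(0)\le-\delta$;
* (c) $u(p)\le-\delta$ and $u(p')\ge\delta$ for some $p,p'\in\Gamma$ with $p'-p\ge\delta$.

Set $R=2/\delta^2$. Let $\|z\|>R$ and $u=z/\|z\|$.

*Part (i).* Predict $1$ in case (a) and $0$ in case (b). In case (c), predict $p$ and $p'$ with probabilities proportional to $u(p')$ and $|u(p)|$, respectively. For either outcome, this mixture gives
$$\mathbb E[(y-P)u(P)]=-(p'-p)\,\frac{|u(p)|\,u(p')}{|u(p)|+u(p')}\le-\frac{\delta^2}2.$$
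The same upper bound holds in cases (a) and (b) unless the forecast equals $y$.

The increment $\Delta$ of the norm satisfies $|\Delta|\le1$ and $\Delta\le(y-P)u(P)+1/(2\|z\|)$. Thus $\mathbb E\Delta\le-\delta^2/4$ unless $\nu_z=\delta_y$. By (B.1), Lemma B.1 applies to $\Psi(z)=e^{\lambda\|z\|}$ with $\lambda=\delta^2/8$. Jensen's inequality gives (i).

*Part (ii).* Run Algorithm 1 with $a=2/\delta=\delta R$. The increment of the squared norm is
$$\Delta=2(y-P)z(P)+(y-P)^2\|\phi(P)\|^2.$$
In steps 2 and 3, either the forecast equals $y$ or $\Delta\le1-2a\le-1$.

If step 4 is reached, then (a) and (b) fail, so (c) holds. Hence $z(p)<-a<z(0)$ and $z(1)<a<z(p')$. By the intermediate value theorem, both forecasts of step 4 exist. One lies left of $p$ and the other right of $p'$. For either outcome,
$$\mathbb E\Delta\le-a\delta+1=-1,\qquad|\Delta|\le2a+1 .$$
By (B.1), Lemma B.1 applies to $\Psi(z)=e^{\lambda\|z\|^2}$ with $\lambda=\frac12(2a+1)^{-2}$. Jensen's inequality gives (ii). □

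### B.3 Proof of Theorem 2(iii)

Suppose $V_T^{\rm obl}<B$ for infinitely many $T$. We construct a balanced set.

The *successors* of $z$ under a law $\nu$ are the two points $z+\mathbb E_\nu[(y-P)\phi(P)]$, $y\in\{0,1\}$. Call a closed set $\Gamma\subseteq[0,1]$ *viable* if there is a nonempty compact set $C$ such that every $z\in C$ has a law on $\Gamma$ with both successors in $C$.

*The set $[0,1]$ is viable.* Fix a test $g\ge1$. Apply (F4) to the tests $g\pm u$ with $\|u\|=1$. It shows that a learner with error at most $B$ keeps all its mean states $\mathbb ES_t$ in the ball $C_0$ of radius $(1+\|g\|)B$. Let $C_{k+1}$ consist of the points of $C_0$ that have a law with both successors in $C_k$. These sets decrease, and they contain $0$ because such learners exist for arbitrarily long horizons. Weak compactness of the set of laws shows that each $C_k$ is compact and that $C=\bigcap_kC_k$ has the required property.

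*Every viable set contains $0$ and $1$.* At a point of $C$ maximizing $\langle g,\cdot\rangle$, the law must satisfy $\mathbb E[(1-P)g(P)]\le0$, so it is $\delta_1$. At a minimizing point it is $\delta_0$.

*A minimal viable set is balanced.* Choose a viable $\Gamma$, with its set $C$, so that $\dim\operatorname{span}\phi(\Gamma)$ is as small as possible. Let $f$ be descending on $\Gamma$, and put $\Gamma_\pm=\{p\in\Gamma:\pm f(p)>0\}$. Then $1\notin\Gamma_+$, $0\notin\Gamma_-$, and $\Gamma_+$ lies entirely to the left of $\Gamma_-$.

Let $C'$ be the set of maximizers of $\langle f,\cdot\rangle$ on $C$. The law $\nu$ at a point of $C'$ satisfies
$$\int_{\Gamma_+}(1-p)|f|\,d\nu\le\int_{\Gamma_-}(1-p)|f|\,d\nu,\qquad\int_{\Gamma_-}p\,|f|\,d\nu\le\int_{\Gamma_+}p\,|f|\,d\nu .$$
If $\nu$ charges one of $\Gamma_\pm$, these inequalities force it to charge both. Multiplying them then gives
$$\int_{\Gamma_+}\int_{\Gamma_-}(p'-p)\,|f(p)f(p')|\,d\nu(p')\,d\nu(p)\le0,$$
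which is impossible because the integrand is positive.

So $\nu$ is supported on $\Gamma'=\Gamma\cap\{f=0\}$, and both successors lie in $C'$. Hence $\Gamma'$ is viable. By minimality, $\phi(\Gamma')$ and $\phi(\Gamma)$ have the same span, so $f$ vanishes on $\Gamma$. □

### B.4 Proof of Proposition 1

Since $k$ vanishes on $\Gamma_0$, this set is still balanced. Theorem 2(i) and (F1) give everything except the adaptive lower bound.

Let $f=h(1)/2-h$. Then $f(0)>0>f(1)$, and $f$ has no zero on $\Gamma_0\cup\{1/2\}$. That set is exactly the zero set of the nonnegative function $(1/2-p)k(p)$. Rescale $f$ and $k$ to have norm one. By compactness, there is $b>0$ such that every $p$ satisfies
$$(1/2-p)k(p)\ge b\qquad\text{or}\qquad\max_{y\in\{0,1\}}(y-p)f(p)\ge b .$$

Put $\lambda=(\log4)/b$ and $R=(\log T)/(4\lambda)$. Under fair bits, consider
$$M_t=e^{\lambda\langle f,S_t\rangle}+(2/b)\,e^{\lambda R}\langle k,S_t\rangle .$$
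Suppose $\|S_{t-1}\|\le R$, and condition on $p_t$. In the first alternative, the second term gains at least $2e^{\lambda R}$ in expectation, while the first loses at most $e^{\lambda R}$. In the second alternative, the first term at least doubles in expectation, and the second has nonnegative drift. Either way, the drift is at least $e^{-\lambda R}$. Therefore
$$\mathbb E\min\{\tau_R,T\}\le e^{\lambda R}\,\mathbb EM_{\min\{\tau_R,T\}}=O(\sqrt T\log T).$$
Thus $\mathbb P(\tau_R>T)\to0$, and Lemma 1 gives $V_T=\Omega(\log T)$. □

## C THE GENERIC CLASSIFICATION

Write $f_z=\langle z,\phi(\cdot)\rangle$ for $z\in\mathbb R^n$. Let $\mathcal B$ be the set of $\phi$ for which no unit $z$ makes $f_z$ descending on $[0,1]$. Being descending is a closed condition on $(\phi,z)$ and the sphere is compact, so $\mathcal B$ is open. For $\phi\in\mathcal B$, the set $[0,1]$ is balanced. Define:

* $U_1$: the nowhere vanishing $\phi\in\mathcal B$ for which no unit $z$ has $f_z\ge0$;
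* $U_2$: the $\phi\in\mathcal B$ with a positive test and independent endpoint features;
* $U_3$: the $\phi$ satisfying the hypothesis of (F3).

All three sets are open. For $U_3$, this holds because a unique, simple, interior zero persists under small $C^1$ perturbations.

**Rates.** Suppose $(r-p)f(p)\ge0$ for all $p$. If $0<r<1$, then $f$ is descending. If $r\in\{0,1\}$, then $f$ or $-f$ is nonnegative. So (F2) applies on $U_1$. Theorems 1 and 2(ii) apply on $U_2$, and (F3) applies on $U_3$. The constant lower bounds come from (F1).

**Density.** First let $\phi\in\mathcal B$. If no unit $z$ has $f_z\ge0$, an arbitrarily small translation moves $\phi$ into $U_1$, because a $C^1$ curve has measure zero in $\mathbb R^n$. If $f_z\ge0$ for a unit $z$, then $\phi+\epsilon z$ has a positive test. A further small affine perturbation makes its endpoint features independent, which puts it in $U_2$.

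Now let $\phi\notin\mathcal B$, with $f_z$ descending and $\|z\|=1$. Put $r=\inf\{p:f_z(p)<0\}$, or $r=1$ if this set is empty. Then $f_z\ge0$ on $[0,r]$ and $f_z\le0$ on $[r,1]$. In particular $f_z(r)=0$ and $f_z'(r)\le0$.

Adding $\epsilon(r-p)z$ to $\phi$ makes both signs strict away from $r$ and makes the derivative at $r$ negative. If $r$ is an endpoint, adding a much smaller multiple of $z$ moves the zero into $(0,1)$. Finally, adding a small vector orthogonal to $z$ makes the feature at that zero nonzero. The result lies in $U_3$.

**Nonemptiness.** The map $(1,p,\dots,p^{n-1})$ lies in $U_3$.

For $U_1$, take a curve that visits all the vectors $\pm e_i$ during $(0,1/2)$ and again during $(1/2,1)$. Every nonzero $z$ then gives an inversion, and a small translation makes the curve avoid the origin.

For $U_2$, take a curve in the hyperplane $\sum_ix_i=1$ that visits every $e_i$ in both open halves and has distinct endpoints in the open positive orthant. If $z$ has coordinates of both signs, then $f_z$ has an inversion. For any other $z\ne0$, either $f_z(1)>0$ or $f_z(0)<0$. The coordinate sum is a positive test, and distinct points of the hyperplane are independent. □

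## D THE RAISED COSINE

### D.1 Proof of Proposition 2

Rescale $f$ and a positive test $g$ so that $f\le(1-p)^\gamma$ and $g\le1$. Put
$$\theta=\frac{\gamma}{1+\gamma},\qquad\eta=\min_p\big[(1-p)f(p)+pg(p)\big]\in(0,1].$$
Fix a learner with error at most $B$ on every fixed sequence. After a prescribed prefix, let $X=\mathbb E\langle f,S_t\rangle$ and $Y=-\mathbb E\langle g,S_t\rangle$. By (F4), both lie in $[-R,R]$ with $R=O(B)$.

Let $P$ be the next forecast and put $a=\mathbb E[(1-P)f(P)]$. Outcome $1$ raises $X$ by $a$. Outcome $0$ raises $Y$ by at least $\eta-a$ and lowers $X$ by at most $\mathbb Ef(P)\le a^\theta$. The last inequality follows from $f^{1/\theta}\le(1-p)f$ and Jensen's inequality.

Choose $w_0\in(0,\eta/4]$ so that $w^{\theta/2}\ge(2w)^\theta+2w$ for $0<w\le w_0$. Define
$$\log w(Y)=(2/\theta)^{2(R-Y)/\eta}\log w_0 .$$
Then $w$ is increasing, $w\le w_0$ on $[-R,R]$, and $w(Y+\eta/2)=w(Y)^{\theta/2}$.

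Consider the potential $X+w(Y)$, and write $w$ for the current value of $w(Y)$. If $a\ge2w$, outcome $1$ raises the potential by at least $a-w\ge w$. Otherwise outcome $0$ raises $Y$ by at least $\eta/2$, so it raises the potential by at least $w^{\theta/2}-w-(2w)^\theta\ge w$.

After $T$ such choices, $Tw(-R)\le R+1$. This forces $R=\Omega(\log\log T)$. □

### D.2 The adaptive upper bound

From now on, $\phi(p)=2^{-1/2}(1,\cos\omega p,\sin\omega p)$. Let $\sigma$ be the largest multiple of $2\pi/\omega$ below $1$, and put $\ell=1-\sigma$. Then $0<\ell<2\pi/\omega\le\sigma$, so $\ell<1/2<\sigma$. Moreover,
$$\phi(x)=\phi(x+\sigma)\qquad(0\le x\le\ell).$$

There is $c_0>0$ such that every test $z$ satisfies
$$\max_{0\le x\le b}|z(1-x)|\ge c_0\|z\|b^2\qquad(0<b\le\ell).\tag{D.1}$$
To see this, take first and second central differences at the points $1-b/2,\,1-b/4,\,1$. They recover the two sinusoidal coefficients about $1-b/4$, multiplied by $2\sin(\omega b/4)$ and $-2(1-\cos(\omega b/4))$. Both factors have magnitude $\Omega(b^2)$. Any one of the three values then bounds the constant coefficient.

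**The potential.** Put $a=1/(1/2-\ell)\ge2$ and
$$w(u)=A\exp\big(-B(4/3)^u\big),\qquad b(u)=\frac{w(u)}{16\,w(u-1)} .$$
Then $w(u-1)=A(16b(u))^3$. Choose the parameters in this order:

* $B$ so that $w(u+1/2)\le w(u)/2$ and $b(u)\le\ell$ for all $u\ge-2$;
* $A$ so that $w(-1)>4a+2$;
* $N=O(\log\log T)$, with $N\ge2$, so that $w(N-2)\le1/T$.

Define the continuous potential
$$\Phi(S)=\min_{u,v\in[-2,N]}\Big\{\|S-u\phi(1)+v\phi(0)\|^2+w(u)+w(v)\Big\}.$$
Given $S$, fix a minimizer $(u,v)$ and put $D=S-u\phi(1)+v\phi(0)$. Let $\Delta=\Phi(S+(y-p)\phi(p))-\Phi(S)$.

**Claim.** *There are $R,\lambda>0$, independent of $T$, with the following property. If $\|D\|>R$, then for every $q\in[0,1]$ some forecast $p$ has $\mathbb E_{y\sim\mathrm{Bernoulli}(q)}e^{\lambda\Delta}\le e^{1/T}$.*

*Proof.* The reflection $(p,y)\mapsto(1-p,1-y)$ acts on states by an isometry that exchanges $\phi(1)$ and $-\phi(0)$. It preserves $\Phi$, so we may assume $\epsilon:=1-q\le1/2$. In each case below, we bound $\Delta$ by exhibiting a feasible $u$ for the new state and keeping $v$. We take $\lambda\le\min\{1,1/w(-2)\}$.

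*Case 1: $D(1)\ge a$.* Predict $1$ and keep $u$. Then $\Delta\le0$.

*Case 2: $D(1)\le-a$.* Keep $u$. If $D(0)\le-a$, predict $0$, which gives $\Delta\le0$. Otherwise, since $D(\ell)=D(1)$, some $p\le\ell$ has $D(p)=-a$. For this forecast, $\Delta\le1-2a(y-p)$. The right side is bounded and has mean at most $-1$, so (B.1) applies for small $\lambda$.

In the remaining cases $|D(1)|<a$. This forces $u\ge-1$. Otherwise, raising $u$ by one would increase $\|D\|^2$ by less than $2a+1$ and decrease $w(u)$ by more than $2a+1$. We now use $u+y-p$ as the new value of $u$, and write $b=b(u)$.

*Case 3: $u\ge N-1$.* Predict $1$. Then $D$ is unchanged, and $\Delta\le w(N-2)\le1/T$.

*Case 4: $u<N-1$ and $\epsilon\le b$.* Predict $\ell$, which also leaves $D$ unchanged. Outcome $1$ gives $\Delta\le-w(u)/2$, and outcome $0$ gives $\Delta\le w(u-1)$. Using $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$, we get
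$$\mathbb Ee^{\lambda\Delta}\le1-\lambda w(u)/8+2\epsilon\lambda w(u-1)\le1 .$$

*Case 5: $u<N-1$ and $\epsilon>b$.* Put $M=2a\omega^2+16^3Aa$ and $R=2a+4M/c_0$. The test $F(p)=D(p)-D(1)$ vanishes at $1$ and has norm at least $R-2a$. By (D.1) and continuity, some $x\in(0,b/2]$ has $|F(1-x)|=Mb^2$.

Predict $p=1-x$ if $F(1-x)>0$, and $p=\ell-x$ otherwise. Both forecasts have feature $\phi(1-x)$. The residual $D$ moves by $(y-p)(\phi(p)-\phi(1))$, so
$$\Delta\le\Delta':=2(y-p)F(p)+\omega^2b^2(y-p)^2+A(16b)^3 .$$
Let $d=|q-p|$. The first forecast exceeds $q$ and has $d\ge\epsilon/2$. The second is below $q$ and has $d\ge1/a$. In both cases,
$$(q-p)F(p)=-Mdb^2,\qquad b<\epsilon\le ad,\qquad\mathbb E(y-p)^2\le\epsilon+d\le2ad .$$
Hence $\mathbb E\Delta'\le-Mdb^2$. Also $|\Delta'|\le C$ and $\mathbb E\Delta'^2\le Cdb^2$, for a constant $C$ depending only on $\omega$. For small $\lambda$, (B.1) gives $\mathbb Ee^{\lambda\Delta'}\le1$. □

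**The learner.** Suppose $\|D\|>R$. Apply the minimax theorem to the convex hull of the planar curve $p\mapsto(e^{\lambda\Delta})_{y=0,1}$. With the Claim, it gives a finitely supported forecast law with $\mathbb Ee^{\lambda\Delta}\le e^{1/T}$ under each outcome. The learner uses this law.

If $\|D\|\le R$, the learner predicts $0$, and the next potential is at most $(R+1)^2+2w(-2)$. Against every adaptive adversary, therefore,
$$\mathbb Ee^{\lambda\Phi(S_t)}\le e^{1/T}\,\mathbb Ee^{\lambda\Phi(S_{t-1})}+O(1).$$
Since $\Phi(0)\le2w(0)$, iteration and Jensen's inequality give $\mathbb E\Phi(S_T)=O(\log T)$. Finally, $\|S\|\le\sqrt{\Phi(S)}+2N$, so $V_T=O(\sqrt{\log T})$. □

### D.3 The oblivious upper bound

We build a chain of $O(\log\log T)$ forecast distributions. The learner moves up the chain on ones and down on zeros, and the nominal increments of opposite moves cancel.

Call $x\in[0,\ell]$ a *phase*. It can be played as either $x$ or $x+\sigma$. For a measure $\mu$ on phases, write $\phi(\mu)=\int\phi\,d\mu$.

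**Definition D.1 (Regular links).** A *link* is a pair $(\mu^0,\mu^1)$ of probability measures on phases with a common finite support. Put
$$m=\frac{\mu^0+\mu^1}2,\qquad r(x)=\frac{\mu^0(x)}{2m(x)},\qquad G(y)=\sum_xm(x)(y-r(x))\phi(x).$$
Thus $G(1)=\phi(\mu^1)/2$ and $G(0)=-\phi(\mu^0)/2$.

For $c\in(0,1)$, the link is *$c$-regular* if its support contains a base phase $x_*$ such that, on the support,
$$m(x)\ge c,\qquad x+s(x)\le r(x)\le x+\sigma-s(x).$$
Here $s(x_*)=c$, and $s(x)=c|x-x_*|$ for $x\neq x_*$.

Every interval $[x,x+\sigma]$ contains $[\ell,\sigma]$. So for small $c$, the condition on $r(x)$ holds whenever $r(x)$ is close enough to $1/2$.

**Lemma D.1 (Playing one link).** *For each $c$-regular link, some learner satisfies $\mathbb E\|S_t-\sum_{j\le t}G(y_j)\|\le C(c,\omega)$ for every $t$ and every fixed sequence.*

*Proof.* We first record a scalar bound. Suppose a process $\zeta_t$ starts at $0$, has increments of magnitude at most $2$, and has conditional drift at least $d\in(0,1]$ toward zero whenever it is nonzero. Put $\lambda=d/8$. By (B.1) and $|\sinh|\ge\cosh-1$,
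$$\mathbb E\cosh(\lambda\zeta_{t+1})\le(1-4\lambda^2)\,\mathbb E\cosh(\lambda\zeta_t)+8\lambda^2 .$$
So $\mathbb E\cosh(\lambda\zeta_t)\le2$, and $\mathbb E|\zeta_t|=O(1/d)$.

In each round, the learner draws a phase $X\sim m$ and then a forecast $P\in\{X,X+\sigma\}$. Let $\xi_x$ be the running sum of
$$(y-P)\mathbf 1\{X=x\}-m(x)(y-r(x)).$$
Let $\xi=\sum_x\xi_x$, which is the running sum of $1/2-P$. The vector to be bounded equals
$$\xi\,\phi(x_*)+\sum_{x\ne x_*}\xi_x\big(\phi(x)-\phi(x_*)\big).\tag{D.2}$$

Given $X=x_*$, let $P$ have mean $r(x_*)+c\operatorname{sgn}\xi$. Given $X=x\ne x_*$, let $P$ have mean $r(x)+\frac12c^2|x-x_*|\operatorname{sgn}\xi_x$. Regularity makes these means feasible.

Under either outcome, each $\xi_x$ with $x\ne x_*$ drifts toward zero by at least $c^3|x-x_*|/2$. Likewise $\xi$ drifts toward zero by at least $c^2-c^2/2$. Since $\|\phi(x)-\phi(x_*)\|\le\omega|x-x_*|$, each of the at most $1/c$ terms in (D.2) has bounded expected norm. □

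**Lemma D.2 (A short chain).** *There is $c>0$ such that, for all large $T$, there are $n=O(\log\log T)$ links $(\mu_i^0,\mu_i^1)$, all $c$-regular, with the following properties:*

* *$\phi(\mu_i^1)=\phi(\mu_{i+1}^0)$ for $i<n$;*
* *$\phi(\mu_1^0)$ and $\phi(\mu_2^0)$ are within $O(1/T)$ of $\phi(0)$;*
* *$\phi(\mu_{n-1}^1)$ and $\phi(\mu_n^1)$ are within $O(1/T)$ of $\phi(1)$.*

*Proof.* *The right tail.* Fix a small $\kappa\le1/12$, then a much smaller $\eta_1>0$, and put $\eta_{j+1}=\eta_j^{5/4}$. The $j$th tail link has the following masses at the phases $\ell-x$. Its remaining mass is at the base phase $\ell$.

| $x$ | $\eta_j$ | $2\eta_j$ | $\eta_{j+1}$ | $2\eta_{j+1}$ |
|---|---|---|---|---|
| $\mu^0$ | $a_j$ | $a_j'$ | $\kappa$ | $\kappa$ |
| $\mu^1$ | $\eta_j$ | $\eta_j$ | $\kappa$ | $\kappa$ |

Set $a_1=a_1'=\kappa$. Write $e(x)=\phi(\ell-x)-\phi(\ell)$ and $E_j=e(\eta_j)+e(2\eta_j)$. The matching condition between links $j$ and $j+1$ is
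$$(a_{j+1}-\kappa)\,e(\eta_{j+1})+(a'_{j+1}-\kappa)\,e(2\eta_{j+1})=\eta_jE_j-\kappa E_{j+2}.$$
The vectors $e(x)$ lie in a plane. In suitable linear coordinates, $e(x)=(x+O(x^3),\,x^2+O(x^4))$.

Divide the two coordinate equations by $\eta_{j+1}$ and $\eta_{j+1}^2$. As $\eta_1\to0$, the coefficient matrix tends to $\left(\begin{smallmatrix}1&2\\1&4\end{smallmatrix}\right)$, uniformly in $j$. The right side becomes $O(\eta_j^{1/2}+\eta_{j+1}^{1/4})$. So for small $\eta_1$ there are solutions with $a_j,a_j'\in[\kappa/2,2\kappa]$ for all $j$.

At phase $\ell-x$, regularity requires $1-r=\mu^1/(\mu^0+\mu^1)$ to lie in $[x+s,\,x+\sigma-s]$. In the first two columns, $2x\le1-r\le1/2$. In the last two, $r=1/2$. At the base phase, $r=1/2+O(\kappa)$. Also $m\ge\kappa/4$ throughout. Hence all tail links are $c$-regular for a single $c$.

Stop at the first $j$ with $\eta_{j-1}\le1/T$, so that $j=O(\log\log T)$. The last two links are supported within $2/T$ of $\ell$, and $\phi(\ell)=\phi(1)$.

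*The left tail.* Reflect phases by $x\mapsto\ell-x$, exchange $\mu^0$ with $\mu^1$, and reverse the order of the links. The reflection acts linearly on features, so matching is preserved. The new ratio at phase $x$ is $1-r(\ell-x)$, so regularity is preserved as well.

*The middle.* Let $\nu'$ be the last measure $\mu^1$ of the left tail, and let $\nu$ be the first measure $\mu^0$ of the right tail. Since $\ell<2\pi/\omega$, the features of any three distinct phases span $\mathbb R^3$. Each of $\nu,\nu'$ can therefore be perturbed to charge the union of their supports without changing its $\phi$-mean. The constant coordinate ensures that total mass is preserved.

Interpolate linearly from the perturbed $\nu'$ to the perturbed $\nu$ in a large fixed number of steps. Consecutive measures form links with $r$ uniformly close to $1/2$. These links do not depend on $T$, so they are $c$-regular after decreasing $c$. □

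**Completion of Theorem 4.** The learner keeps a position in $\{0,\dots,n+1\}$, starting at $0$.

* At a position $1\le i\le n$, it runs one round of the learner from Lemma D.1 for link $i$, with separate counters for each link. It moves to $i+1$ on outcome $1$ and to $i-1$ on outcome $0$.
* At position $n+1$, it predicts $1$. It stays on outcome $1$ and moves to $n-1$ on outcome $0$.
* At position $0$, it predicts $0$. It stays on outcome $0$ and moves to $2$ on outcome $1$.

Put $z_0=0$, $z_1=\phi(\mu_1^0)/2$, and $z_{i+1}=z_i+\phi(\mu_i^1)/2$ for $1\le i\le n$. By Lemma D.2, a move from an interior position $i$ to $i'$ has nominal increment $G_i(y)=z_{i'}-z_i$. At either end position, the actual increment is $z_{i'}-z_i+O(1/T)$. These increments telescope to a vector of norm $O(n)$.

The position depends only on the outcomes. On a fixed sequence, each link therefore receives a fixed subsequence, and Lemma D.1 bounds its expected deviation by a constant. Summing over the $n$ links gives
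$$V_T^{\rm obl}=O(n)=O(\log\log T).\qquad\square$$
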